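# Optimal Clocks and Feedback Memory for Metric Interval Tasks on Finite Missions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot executing a timed task carries part of its history in timers. We determine how much history is needed for every formula of metric interval temporal logic with closed, nonsingular, possibly unbounded intervals, read on finite right-continuous step signals. Neither mission length nor switching rate is bounded. From the formula one can compute the least number $\kappa$ of clocks in a deterministic timed automaton that monitors it, with $\kappa=\infty$ if there is none. When $\kappa$ is finite one can also compute an integer $\mu\le\kappa$. At $n$ samples per time unit, the smallest monitor then has $\Theta(n^\kappa)$ states. A winning controller needs $\Theta(n^\mu)$ memory states in the worst case over finite acyclic libraries with adversarial branching, and a threshold sweep attains this bound. When $\kappa$ is infinite, worst-case memory is $2^{\Theta(n)}$ and synthesis is PSPACE-complete. All constants depend on the formula. A dwell patrol of $G$ stations has $(\kappa,\mu)=(2G,2G-1)$, whereas one station with arriving dwell requests can have $\kappa=\infty$.

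## I. Introduction

A patrol robot must hover at a station at regular intervals. It needs to know when the next hover is due and how long the current one has lasted. Now suppose that each hover answers a request received during the mission. The specification is barely longer, but we will see that no finite number of timers can follow it. A designer would like to tell these cases apart from the specification alone.

Sun et al. [1] analyze lists of dwell windows known in advance. They reduce each station's history to a frontier and a run length. For one station they use the order on histories to replace the frontier by a threshold. For several stations they use a joint recursion, and arriving requests fall outside their model. Two questions follow. Which timed tasks can be summarized by finitely many timestamps? How many of those timestamps can a threshold remove?

We answer both for metric interval temporal logic (MITL) [2], the logic underlying signal temporal logic [3]. Missions are finite but arbitrarily long. Intervals are closed and nonsingular. Nesting, negation and unbounded operators are allowed. The formula is fixed and the sampling rate grows, which is the same as stretching all its time bounds.

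The first result decides whether a formula has a deterministic timed monitor and computes the least number of clocks. The second gives the exact exponent of controller memory whenever that number is finite, and extends the threshold sweep to all such formulas. The third shows that every remaining formula forces exponential memory on some libraries. Thus, within this logic, a task that always admits polynomial-memory controllers admits ones built from timestamps and thresholds, and these are optimal up to a constant factor. Complete proofs are in the Appendix.

## II. Timed Histories and Feedback Memory

### A. What a prefix leaves open

Let $\Sigma$ be the set of valuations of finitely many predicates. A *signal* is a right-continuous function $[t_0,t_1)\to\Sigma$ with finitely many steps. It is blank outside its domain, so $t_0$ and $t_1$ count as switches.

Formulas use predicates, Boolean connectives and $\psi_1\mathbf U_I\psi_2$, where $I=[a,b]$ or $[a,\infty)$ with integers $0\le a<b$. The until holds at $t$ if $\psi_2$ holds at some $t'\in t+I$ in the domain and $\psi_1$ holds throughout $[t,t']$. Put $\mathbf F_I\psi=\top\mathbf U_I\psi$ and $\mathbf G_I\psi=\neg\mathbf F_I\neg\psi$. An omitted interval is $[0,\infty)$. A signal satisfies a formula if it is nonempty and the formula holds at its first instant.

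Fix a formula $\varphi$. Let $L_n\subseteq\Sigma^*$ contain the words that satisfy $\varphi$ when each letter is held for one *tick* of length $1/n$. This is the discrete-time semantics with every bound multiplied by $n$.

A deterministic timed automaton [4] has resettable clocks, which its guards compare with integers. It reads a signal as a list of events at strictly increasing times, starting at zero. The last event is an end marker, and each other event gives the value held until the next. The automaton *monitors* $\varphi$ if it accepts such a list exactly when the signal satisfies $\varphi$.

Place the present at time zero. A *prefix* has domain $[-t,0)$ and a *suffix* has domain $[0,t)$, for some $t\ge0$. The *residual* of a prefix $u$ is

$$R(u)=\{v:\ uv\models\varphi\}.$$

The *phase* of a time is its fractional part. A *retiming* is an increasing bijection $\pi$ of $\mathbb R$ with $\pi(0)=0$ and $\pi(t+1)=\pi(t)+1$. It acts on signals by $(\pi x)(\pi t)=x(t)$. It preserves order and integer differences, so it preserves truth and $R(\pi u)=\pi R(u)$.

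The *shape* of a residual $R$ is its orbit under retimings. A phase $\alpha\in(0,1)$ is *live* for $R$ if, for every neighborhood of $\alpha$, some retiming that moves only phases in that neighborhood changes $R$. Write $\Lambda(R)$ for the set of live phases and put

$$\kappa=\sup_R|\Lambda(R)|.$$

**Theorem 1 (Clock number).** *The value $\kappa\in\mathbb N\cup\{\infty\}$ is computable from any formula of the above logic. Some deterministic timed automaton monitors $\varphi$ on finite signals if and only if $\kappa<\infty$. In that case $\kappa$ is the least possible number of clocks, there are finitely many shapes, and the minimal deterministic finite automaton of $L_n$ has $\Theta(n^\kappa)$ states.*

*Proof sketch.* With nonsingular intervals, the future influences the past through boundedly many timestamps. It influences the distant past through boundedly many bits. This lets us shorten prefixes and suffixes to a computable duration. Stacking their unit intervals turns liveness into a regular property, whose number of occurrences can be tested for boundedness. The monitor keeps one clock per live phase. ∎

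### B. Feedback game on a branching library

A *library* $\mathcal B$ is a finite acyclic graph of regions, one of them initial. A nonterminal region $\rho$ has a nonempty set $A(\rho)$ of edges. An edge $e$ has a nonempty list $\mathrm{Succ}(e)$ of branches $(\rho_b,\sigma_b)$ with $\sigma_b\in\Sigma$. At each tick the controller selects an edge and then observes the branch selected by the disturbance.

A play wins if it ends in a terminal region marked safe and its labels spell a word of $L_n$. The finite-horizon arena of [1] takes this form when the sample index is included in the region and inadmissible pairs become unsafe terminals. The size $|\mathcal B|$ counts regions and branches.

A controller selects its edge from the region and a memory state, and updates that state from the observed branch. Let $\mathrm{mem}(n)$ be the least number of memory states that suffices on every library where the controller can win.

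Suppose $\kappa<\infty$. A shape with $k$ live phases has exactly one member $R_\tau$ for each tuple of live phases in

$$\Delta_k=\{0<\tau_1<\dots<\tau_k<1\}.$$

Its *improvement cone* is

$$C=\{\delta\in\mathbb R^k:\ R_\tau\subseteq R_{\tau+\epsilon\delta}\text{ for all small }\epsilon>0\}.$$

This cone does not depend on $\tau$. Start with $C_1=C$. While $C_i\ne\{0\}$, define $g_i\in\{0,\pm1\}^k$ as follows. Its entry is $+1$ where that coordinate takes positive but no negative values on $C_i$. It is $-1$ in the opposite case and $0$ otherwise. Put $C_{i+1}=C_i\cap g_i^\perp$. This *peeling* stops after some number $h\le k$ of steps. Define

$$\mu=\max_{\text{shapes}}(k-h).$$

**Theorem 2 (Threshold memory).** *If $\kappa<\infty$, then $\mu$ is computable and $\mathrm{mem}(n)=\Theta(n^\mu)$. The largest inclusion antichain of left quotients of $L_n$ also has size $\Theta(n^\mu)$. For $n\ge2$, a backward sweep with $O(|\mathcal B|\,n^\mu\log^{O(1)}n)$ arithmetic operations decides the game. If the game can be won, the sweep returns a controller with $O(n^\mu)$ memory states.*

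*Proof sketch.* Residuals along a translate of $\mathrm{span}(g_1,\dots,g_h)$ are ordered lexicographically. The sampled residuals therefore split into $O(n^\mu)$ chains, and each region needs one threshold per chain. Nearby residuals that differ orthogonally to all $g_i$ are incomparable. They give the matching lower bound. ∎

**Theorem 3 (Unbounded history).** *If $\kappa=\infty$, then $\mathrm{mem}(n)=2^{\Theta(n)}$, and the lower bound holds on libraries of size polynomial in $n$. For this fixed formula, deciding the game from $\mathcal B$ and unary $n$ is PSPACE-complete.*

*Proof sketch.* Each live phase stores a bit that some suffix can test. Nonsingularity ensures that one test is affected by boundedly many other bits. A constant fraction of the bits can thus be written and tested independently. A library then evaluates a quantified Boolean formula. ∎

## III. Using the Thresholds

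Let $Q_n$ contain the residuals whose live phases are multiples of $1/n$. Write $q\cdot\sigma$ for the update by one tick. This update uses a finite table and at most $\kappa$ integer registers. The table is independent of $n$ and of the mission length. At a nonterminal region,

$$\mathrm{Win}(\rho,q)=\bigvee_{e\in A(\rho)}\ \bigwedge_{b\in\mathrm{Succ}(e)}\mathrm{Win}(\rho_b,q\cdot\sigma_b).\tag{1}$$

The sweep stores the least winning residual $T_\rho(\lambda)$ of each chain $\lambda$, together with a winning edge. A filter that tracks the full residual can check a proposed edge with one threshold comparison per branch.

A controller that only needs one winning edge can keep just $\lambda$. This label consists of a shape and at most $\mu$ integers. Up to sign, each integer is a timestamp, or a sum or difference of two timestamps. The label describes a pessimistic history, whose residual is contained in the true one.

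If $\varphi$ is monotone in its predicates, the labels may be verified lower bounds as in [1]. The physical label word then dominates a satisfying word.

The number $\kappa$ also limits real-valued state augmentation.

**Corollary 4 (Continuous summaries).** *Suppose a map from prefixes to $\mathbb R^m$ determines the residual. Suppose it is continuous in the switch times when the sequence of values is fixed. Then $m\ge\kappa$.*

*Proof.* Take a prefix with $k$ live phases and move the switches at those phases. By Lemma 9 this gives a continuous injection from an open subset of $\mathbb R^k$ into $\mathbb R^m$. Invariance of domain gives $m\ge k$. ∎

## IV. Related Work

MITL translates into nondeterministic timed automata [2]. Maler, Ničković and Pnueli showed that its past fragment is deterministic and its future fragment is not [5]. Deterministic constructions exist when the switching rate is bounded [6], [7]. For timed automata given as input, determinizability is undecidable even with one clock. That case becomes decidable when the number of output clocks is fixed [8]. We know of no earlier decision procedure for MITL. Theorem 1 assumes no bound on switching or on clocks.

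Several of our tools have precedents. Live phases are least supports, as used in Myhill–Nerode theorems for nominal and timed automata [8]–[10]. Stacking unit intervals comes from time-bounded verification [11]. Our backward summary uses the witness-sharing idea of [2], [5]. Separating bounded operators from unbounded ones has been used for online monitoring [12].

Colcombet, Fijalkow and Horn proved that, on arenas of finite degree, the memory of a safety objective is the width of its residual order [13]. We adapt their controller and their lower-bound arena. The new part of Theorem 2 is the computation of that width and of an explicit chain cover. Mestel determined antichain growth for regular languages under lexicographic partial orders [14]. Here the order is induced by a specification. The last step of Theorem 3 follows the reduction for generalized reachability games [15]. The new part is finding its independent bits inside every formula with $\kappa=\infty$.

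## V. Worked Tasks

### A. What does a patrol have to remember?

Consider $\bigwedge_{g=1}^G\mathbf G\,\mathbf F_{[0,3]}\mathbf G_{[0,1]}p_g$, a persistent form of the offset task in [1]. Before failure, a sampled residual depends monotonically on one deadline and one capped run per station. Each takes $O(n)$ values. Hence $\kappa\le2G$ and $\mu\le2G-1$.

For one station take a prefix on $[-3,0)$ with $p$ false exactly on $[-\alpha,-\beta)$, where $0<\beta<\alpha<1$. Compare it with a second pair $(\alpha',\beta')$ using suffixes on $[0,3)$.

- If $\alpha'>\alpha$, let $p$ be false exactly on $[0,2-\alpha)$.
- If $\beta'<\beta$, let $p$ be false exactly on $[1-\beta',2)$.

In each case the first prefix succeeds and the second fails. Other stations can hold their predicates throughout the suffix. With distinct parameters for all stations, $2G$ phases are therefore live and the cone lies in an orthant, so $h\le1$. Thus $(\kappa,\mu)=(2G,2G-1)$. A threshold removes exactly one dimension, however many stations there are.

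### B. How far apart can the exponents be?

For $i=1,\dots,k$, require $p_i$ to start true and fall exactly once, at time $a_i$. Require $q_i$ to start false and rise exactly once, at time $b_i$. These are untimed conditions. Under them, $\mathbf F(p_i\wedge\mathbf F_{[0,1]}q_i)$ says $b_i<a_i+1$, and $\mathbf G(\neg p_i\to\mathbf F_{[0,1]}q_i)$ says $b_i\le a_i+1$.

A Boolean combination can thus require $(a_i+1-b_i)_i$ to be lexicographically nonnegative. A residual is determined by finite status information and the ages of the pending comparisons. For a fixed status the residuals form a lexicographic chain. When all comparisons are pending, the suffix $b_i=a_i+1$ separates $a$ from every lexicographically smaller vector. So $(\kappa,\mu)=(k,0)$.

Requiring $b_i=a_i+1$ for every $i$ instead makes those residuals pairwise disjoint. That task has $(\kappa,\mu)=(k,k)$. Monitor size therefore does not determine controller memory.

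### C. When arrivals change the answer

Consider $\mathbf G(r\to\mathbf F_{[0,1]}\mathbf G_{[0,1]}p)$. On $[-1,0)$ let $p$ be true and $r$ arbitrary. Take a suffix on $[0,2)$ with no requests and with $p$ false exactly on $[\alpha,\beta)$, where $0<\alpha<\beta<1$.

The formula holds exactly when no request had its phase in $[\alpha,\beta)$. The residual therefore determines $r$, and every interior switch of $r$ is live. Thus $\kappa=\infty$, and Theorem 3 applies to a single station.

## VI. Scope and Conclusion

Two computable numbers describe the history needed by a task in this logic. One counts the clocks of a monitor. The other counts the dimensions left to a controller after every possible threshold has been used.

Nonsingularity is essential to the link between them. At resolution $n$, the punctual formula

$$(p\vee\mathbf F_{[1,1]}q)\ \mathbf U_{[0,1]}\ (p\wedge\mathbf F_{[1,1]}q)$$

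says that adding the binary numbers $p_0\dots p_n$ and $q_n\dots q_{2n}$ overflows. Its monitor needs at least $2^n$ states. Yet residuals of equal-length prefixes form a chain, and they are trivial after $2n+1$ samples. So $O(n)$ memory states suffice by [13].

The constants can be very large, and we make no claim that computing $\kappa$ and $\mu$ is practical. Lower bounds are worst cases over libraries. A particular plant, or one that exposes the mission clock, may need less memory. Infinite signals are not covered, nor are window lists supplied as part of the input as in [1].

## Appendix: Summaries, Shapes and Policies

### A. Notation and sampling

*Row* $j$ is the interval $[j,j+1)$, or the part of a signal on it. A *partition* divides $[0,1)$ into finitely many half-open *cells*, whose interior endpoints are *seams*. It *fits* a signal if every nonzero switch phase is a seam. The *column* of a cell lists its values in the rows. The sequence of columns is the *pattern*. A *grid signal* switches only at multiples of $1/n$.

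The *verdict* of a signal is whether it satisfies $\varphi$. All formulas are false at blank instants. For $a>0$ we rewrite $\psi_1\mathbf U_{[a,\infty)}\psi_2$ as $\psi_1\mathbf U_{[a,a+1]}(\psi_1\mathbf U\psi_2)$. Every unbounded until then has interval $[0,\infty)$.

**Lemma 5 (Folding).** *If a partition with $m$ cells fits a signal, every subformula is constant on each integer translate of a cell. On these blocks, truth follows the discrete semantics with bounds multiplied by $m$. For each $J$ one can compute a deterministic finite automaton, over columns for rows $-J,\dots,J-1$, that accepts exactly the patterns of signals $uv$ with $v\in R(u)$.*

*Proof.* Induct on the formula. For any $t$ in a block, $[t+a,t+b]$ meets exactly the blocks from $am$ to $bm$ places later. The interval $[t,t']$ meets exactly the blocks from that of $t$ to that of $t'$. This proves the first two claims.

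Blocks are ordered by row and then by cell, and advancing $am$ places changes only the row. With finitely many rows, satisfaction is therefore first-order definable over the positions of the pattern. So is the correct placement of blanks. Every monadic second-order definable word language is effectively regular [16]. ∎

### B. Short pasts and futures

For a subformula $\psi=\psi_1\mathbf U_{[a,b]}\psi_2$ and an integer $j$, put

$$Y_{\psi,j}=\{t'\ge j:\ \psi_2\text{ holds at }t'\text{ and }\psi_1\text{ holds on }[j,t']\},$$

$$V_{\psi,j}=\{t<0:\ [j+t+a,\ j+t+b]\cap Y_{\psi,j}\ne\varnothing\}.$$

The *summary* $s_j(x)$ consists of:

- all the sets $V_{\psi,j}$;
- the truth value at $j$ of each unbounded until;
- the truth value of $\varphi$ at the first nonblank instant at or after $j$, or false if there is none.

It depends only on $x$ from $j$ on. If $j$ is at or before the start of $x$, its last bit is the verdict. Also $s_j(\pi x)=\pi s_j(x)$.

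The set $V_{\psi,j}$ is the negative part of a union of intervals of length $b-a\ge1$ inside $[-b,\infty)$. It has at most $b+1$ components. This is where nonsingularity enters. A summary therefore has at most $K$ endpoints, for a computable $K$.

The orbit of an $m$-tuple of summaries is determined by its bits, the integer parts of its endpoints, which endpoints are included, and the order of their phases together with zero. Let $N_m$ be a computable nondecreasing bound on the number of these orbits.

**Lemma 6 (Backward summary).**
*(a) There is a map $\Phi$, independent of $j$ and commuting with retimings, such that $s_j=\Phi(\text{row }j,\ s_{j+1})$.*

*(b) There is a computable $B\ge1$ with the following property. For $j$ in the domain, $s_j$ is determined by rows $j,\dots,j+B-1$ and the truth values of the unbounded untils at $j+1,\dots,j+B$.*

*Proof.* (a) Evaluate subformulas on row $j$ from the inside out. A bounded until holds at $t$ in this row exactly when it has a witness in the row, or $\psi_1$ holds on $[t,j+1)$ and $t-j-1\in V_{\psi,j+1}$. For an unbounded until, replace the last test by its truth value at $j+1$. This determines the truth values on the row and the bits of $s_j$. A blank row passes the last bit on unchanged.

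The set $V_{\psi,j}$ receives a contribution from witnesses in row $j$. If $\psi_1$ holds on the whole row, it also contains $\{t<0:t-1\in V_{\psi,j+1}\}$. It contains nothing else. These rules commute with retimings.

(b) Let $\ell(\psi)$ be the largest sum of finite upper bounds along a path in the syntax tree of $\psi$. We claim that the truth of $\psi$ on row $j$ is determined by rows $j,\dots,j+\ell(\psi)$ and the unbounded-until values at $j+1,\dots,j+\ell(\psi)+1$.

This follows by induction. A bounded until reads its operands on rows $j,\dots,j+b$. An unbounded until reads its operands on row $j$ and its own value at $j+1$. Finally, $V_{\psi,j}$ reads the operands only on $[j,j+b)$. Take $B=\ell(\varphi)+1$. ∎

**Lemma 7 (Shortening).** *There is a computable $J$ such that:*

*(a) every suffix belongs to the same residuals as some suffix of duration at most $J$;*

*(b) every residual is the residual of a prefix of duration at most $J$;*

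*(c) a retiming that fixes the phases of all switches of $u$ in $[-B,0)$ fixes $R(u)$.*

*Proof.* Let $m=2^{B|\varphi|}$ and $J=B+N_m$.

(a) By Lemma 6(a), the verdict of $uv$ depends on $v$ only through $s_0(v)$. Suppose the domain of $v$ contains more than $N_1$ integers. Then $s_i(v)=\pi s_{i'}(v)$ for two of them, $i<i'$, and some $\pi$. Replace the part of $v$ from $i$ on by a translate of the part of $\pi v$ from $i'$ on. This preserves $s_i$, hence $s_0$, and removes rows. Repeat.

(b) Let $u$ have duration at least $B$. By Lemma 6(b), $s_{-B}(uv)$ takes at most $m$ values as $v$ varies. Choose $v_1,\dots,v_m$ realizing all of them.

Suppose the domain of $u$ contains more than $N_m$ integers at or below $-B$. Then there are two of them, $i<i'$, and a single retiming $\pi$ with

$$\pi s_i(uv_l)=s_{i'}(uv_l)\qquad\text{for all }l.$$

Form $u'$ by replacing the part of $u$ before $i'$ with a translate of the part of $\pi u$ before $i$. Given $v$, choose $l$ with $s_{-B}(uv)=s_{-B}(uv_l)$. Then

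$$s_{i'}(u'v)=s_{i'}(uv)=s_{i'}(uv_l)=s_i(\pi(uv_l)).$$

The rows of $u'v$ before $i'$ are the rows of $\pi(uv_l)$ before $i$. So $u'v$, $\pi(uv_l)$, $uv_l$ and $uv$ share a verdict. Hence $R(u')=R(u)$, and $u'$ has fewer rows. Repeat.

(c) If $u$ has duration at most $B$, then $\pi u=u$. Otherwise $u(\pi v)$ agrees with $\pi(uv)$ from $-B$ on. Its truth values at integers in that range therefore equal those of $uv$. By Lemma 6(b), $u(\pi v)$ and $uv$ have the same summary at $-B$, and so the same verdict. ∎

### C. Live phases and their number

Let $\mathcal A$ be the automaton of Lemma 5 for this $J$. Let $c$ be the square of its number of states.

**Lemma 8 (Comparison).** *Consider prefixes $u,u'$ of duration at most $J$ on a common partition. The pairs of patterns with $R(u)\not\subseteq R(u')$ form an effectively regular language. For such a pair, suppose all seams are grid points and every cell has at least $c$ ticks. Then a grid suffix in $R(u)\setminus R(u')$ can be found in time polynomial in $n$.*

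*Proof.* By Lemma 7(a), only suffixes of duration at most $J$ matter. Such a suffix subdivides each cell and supplies a nonempty word of suffix columns there.

Run two copies of $\mathcal A$. On reading a pair of prefix columns, allow any transition between state pairs produced by such a word. Accept when the first copy accepts and the second rejects. This recognizes the required language.

Each transition has a nonempty witness of length at most $c$, namely a simple path or simple cycle in the product automaton. The witnesses along an accepting run therefore fit on the grid. ∎

The construction works for any larger $J$. Inclusion between the residuals of any two given prefixes is thus decidable.

**Lemma 9 (Live phases).** *Fix a partition fitting $u$. Every live phase of $R(u)$ is a seam. As one seam moves between its neighbors, the residual stays constant if that seam is not live, and takes pairwise distinct values if it is live. Every retiming that fixes $\Lambda(R(u))$ pointwise fixes $R(u)$.*

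*Proof.* Retimings confined to a small neighborhood of a non-seam fix $u$, so that phase is not live.

Any two increasing pairs of positions for one seam are related by a retiming that fixes the other seams. The resulting residuals are therefore all equal or all distinct. A retiming confined to a small neighborhood of the seam changes $u$ only by moving it. So the second case is exactly liveness.

Now let $\pi$ fix the live seams. To transform $u$ into $\pi u$, first move the seams that go left, in increasing order. Then move those that go right, in decreasing order. No two seams cross. Each intermediate prefix is a retiming of $u$, so the same seams remain live. Only the other seams move, and the residual never changes. ∎

Retimings act transitively on $\Delta_k$, and $\Lambda(\pi R)=\pi\Lambda(R)$. Lemma 9 therefore justifies the notation $R_\tau$ within a shape.

**Lemma 10 (Counting).** *The value $\kappa$ is computable. If it is infinite, then for every $m$ one can construct, in time polynomial in $m$, a prefix pattern with $J$ rows, $O(m)$ cells and at least $m$ live seams.*

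*Proof.* In a pattern $z_1\dots z_l$, the seam after $z_i$ is live exactly when inserting $z_i$ there and inserting $z_{i+1}$ there give different residuals. By Lemma 8 this is a regular property of a pattern with one distinguished seam. By closure under Boolean operations and projection, the patterns with exactly their live seams marked form a regular language.

By Lemma 7(b), $\kappa$ is the supremum of the number of marks in this language. Take an automaton for it and discard states that lie on no accepting run. If no cycle reads a mark, the supremum is attained on a simple path. Otherwise it is infinite, and repeating such a cycle gives the required patterns. ∎

### D. Shapes and updates

Assume $\kappa<\infty$ in this subsection and the next.

**Lemma 11 (Shapes).** *There are finitely many shapes, and a representative prefix of each is computable.*

*Proof.* Take a prefix pattern with $J$ rows. Its live seams divide $[0,1)$ into at most $\kappa+1$ *gaps*. For each gap, record its first column. Also record, for every constant suffix column, the state transformation that the gap induces in $\mathcal A$. Call this list the *signature*. There are finitely many signatures.

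Suppose $u$ and $u'$ have the same signature. After a retiming they have the same live set $\Lambda$. Let $v$ have duration at most $J$. Choose $\pi$ fixing $\Lambda$ so that, inside each gap, all switch phases of $\pi v$ precede all interior seams of $u$ and $u'$. By Lemma 9, replacing $v$ with $\pi v$ changes neither verdict.

Within a gap, $\mathcal A$ now reads the common first prefix column while the suffix varies. It then reads the gap's full prefix pattern against a constant suffix column. Both stages have the same effect for $u$ and $u'$, so the verdicts agree. Lemma 7(a) gives $R(u)=R(u')$.

The correctly marked patterns with a given signature form a regular language. Pick a member whenever that language is nonempty, and remove duplicate shapes using Lemma 8. ∎

**Lemma 12 (Update).** *Let $R'$ result from $R$ by holding $\sigma$ for time $d>0$, and put $\Lambda_0=\Lambda(R)\cup\{0\}$. Then $\Lambda(R')\subseteq\Lambda_0-d$ modulo one. The shape of $R'$, and the ranks of the members of $\Lambda_0$ that give its live phases, are computable from three data: the shape of $R$, the letter $\sigma$, and the position of $d$ among the points of $\Lambda_0+\mathbb Z$.*

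*Proof.* Let a retiming $\pi'$ fix $\Lambda_0-d$. Then $t\mapsto\pi'(t-d)+d$ is a retiming that fixes $\Lambda_0$ and $d$. It fixes $R$, so $\pi'$ fixes $R'$. Hence no other phase is live.

If $(R_1,d_1)$ and $(R_2,d_2)$ have the same data, some retiming $\pi$ maps the first pair to the second. Then $t\mapsto\pi(t+d_1)-d_2$ maps $R_1'$ to $R_2'$ and matches the shifted phases by rank. Each case can thus be computed on a representative, using Lemmas 8, 9 and 11. ∎

It follows that $Q_n$ has $O(n^\kappa)$ elements and is closed under one-tick updates, which a finite table describes. It contains the residual of the empty prefix. Accepting the residuals that contain the empty suffix gives an automaton for $L_n$. Acceptance depends only on the shape.

### E. Order, thresholds and controller recovery

Call $\tau,\tau'\in\Delta_k$ *close* if the $k$ closed intervals between $\tau_i$ and $\tau_i'$ are pairwise disjoint.

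**Lemma 13 (Cone).** *For each shape, $C$ is computable and independent of $\tau$.*

*(a) If $\tau'-\tau\in C$, then $R_\tau\subseteq R_{\tau'}$. For close pairs the converse holds.*

*(b) Peeling produces nonzero vectors $g_1,\dots,g_h$ with disjoint supports. A combination $\sum a_ig_i$ lies in $C$ if its first nonzero coefficient is positive. No nonzero member of $C$ is orthogonal to all the $g_i$.*

*Proof.* Two close pairs whose differences have the same sign vector are related by a retiming. So $C$ is a union of sign classes, is independent of $\tau$, and decides inclusion for close pairs. Lemma 8 tests each of the $3^k$ classes.

Transitivity of inclusion makes $C$ closed under addition, hence convex. Distinct tuples give distinct residuals, so $C\cap(-C)=\{0\}$. The set $\Delta_k$ is open and convex, so the segment from $\tau$ to $\tau'$ divides into finitely many close pairs. This proves (a).

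For (b), suppose $C\ne\{0\}$. Let $X_+$ contain the coordinates that take positive but no negative values on $C$. Define $X_-$ symmetrically, and let $X_\pm$ contain the coordinates that take both signs.

Coordinates can be scaled independently by positive numbers within $C$. Its closure therefore contains a signed unit vector for every sign that occurs. The closure is a convex cone, so it equals

$$[0,\infty)^{X_+}\times(-\infty,0]^{X_-}\times\mathbb R^{X_\pm}\times\{0\}.$$

A convex set contains the relative interior of its closure. Thus

$$a g_1+\mathbb R^{X_\pm}\subseteq C\qquad(a>0).\tag{2}$$

If $g_1=0$, then $C$ is a nonzero linear subspace, which contradicts $C\cap(-C)=\{0\}$. So $g_1\ne0$. Moreover $C\cap g_1^\perp=C\cap\mathbb R^{X_\pm}$ is a cone of the same kind on fewer coordinates. Induction and (2) prove (b). ∎

*Proof of Theorem 2.* Lemmas 11 and 13 compute $\mu$.

**Chains.** In each shape choose a pivot $p_i$ in the support of $g_i$. Label $R_\tau\in Q_n$ by its shape and the following $k-h$ integers:

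- $n\tau_r$, for each $r$ outside all the supports;
- $n(g_{i,r}\tau_r-g_{i,p_i}\tau_{p_i})$, for each non-pivot $r$ in the support of $g_i$.

There are $O(n^\mu)$ labels. Tuples with the same label differ by a combination of the $g_i$. By Lemma 13 their residuals form a chain, ordered lexicographically by the signed pivots $(n g_{i,p_i}\tau_{p_i})_i$.

**Sweep.** Say that $q$ wins at $\rho$ if the controller can force a safe terminal with the remaining label word in $q$. This property is upward closed in $q$. At a terminal it means that the region is safe and $q$ contains the empty suffix. Elsewhere it obeys (1).

Process the regions in reverse topological order. For each chain, find its least winning member $T_\rho(\lambda)$ by binary search, or record that there is none. Store a winning edge with it. Each test scans the branches of $\rho$, with a constant-time update and threshold comparison per branch.

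The search does not need to list the chain. Encode the signed pivots as one integer in base $2n+1$, which preserves their lexicographic order. Finding the least member of a chain with code at least a given value is an integer program with boundedly many variables and constraints. Such programs are solvable in time polynomial in their bit length [17], which here is $O(\log n)$. This gives the stated running time.

**Controller.** Its memory is a label $\lambda$, initially that of the initial residual. At $\rho$ it plays the edge stored with $q=T_\rho(\lambda)$. After branch $b$ it stores the label $\lambda'$ of $q\cdot\sigma_b$.

We claim that $T_\rho(\lambda)$ always exists and is contained in the actual residual. This holds initially if the game can be won. The stored edge makes $q\cdot\sigma_b$ winning at $\rho_b$, so $T_{\rho_b}(\lambda')\subseteq q\cdot\sigma_b$. Updates preserve inclusion, which proves the claim. The play therefore ends at a safe terminal with a word in $L_n$.

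**Antichain.** Take a representative pattern of a shape with parameters $k$ and $h$. For large $n$, give each seam a range of $\Omega(n)$ grid points spaced $c$ ticks apart. Place the ranges in disjoint intervals, in the order of the seams, at least $c$ ticks from each other and from $0$ and $1$. Fix the seams that are not live and vary the others.

This gives $\Omega(n^k)$ grid prefixes with pairwise close live tuples and distinct residuals. By Lemma 8, grid suffixes witness every non-inclusion among them. Taking $k=\kappa$ shows that

$$L_n\text{ has }\Omega(n^\kappa)\text{ distinct left quotients}.\tag{3}$$

The vector $(\langle g_i,n\tau\rangle)_i$ takes $O(n^h)$ values, so $\Omega(n^{k-h})$ of these prefixes share one value. By Lemma 13 their residuals are pairwise incomparable. Choose a shape with $k-h=\mu$. The chain cover gives the matching upper bound on antichains.

**Memory lower bound.** The case $\mu=0$ is trivial. Otherwise call the prefixes of this antichain $u_i$, and choose grid suffixes $v_{ij}\in R(u_i)\setminus R(u_j)$ for $j\ne i$. The prefixes are nonempty because they have live phases. The suffixes are nonempty because the empty suffix cannot separate members of one shape.

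Build a library in which the disturbance chooses a path spelling some $u_i$. All these paths meet in one region. There the controller chooses an edge $e_i$, whose branches begin forced paths spelling the words $v_{ij}$, $j\ne i$. All terminals are safe.

After $u_i$, the edge $e_i$ wins and every other edge $e_j$ loses on $v_{ji}$. Distinct prefixes therefore require distinct memory states. ∎

### F. Unboundedly many live phases

**Lemma 14 (Independent bits).** *Let $\kappa=\infty$. For all large $n$ one can construct, in time polynomial in $n$, a number $M=\Omega(n)$, nonempty words $v_1,\dots,v_M$, and words*

$$u(\eta)=y_0\,w_1^{\eta_1}\,y_1\cdots w_M^{\eta_M}\,y_M\qquad(\eta\in\{0,1\}^M),$$

*where $|w_i^0|=|w_i^1|>0$ and $y_M$ is nonempty, such that $u(\eta)v_i\in L_n$ exactly when $\eta_i=1$.*

*Proof.* By Lemma 10, take a pattern with $O(m)$ cells and $m$ live seams other than the phase of its starting time. Insert a new cell $W_i$ at each of these seams, filled with the column of its right neighbor. For a suitable $m=\Omega(n)$, all cells fit on the grid with at least $c$ ticks each. The closed cells $\overline W_i$ are pairwise disjoint and lie inside $(0,1)$.

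Filling $W_i$ from its left neighbor instead moves a live seam. By Lemmas 8 and 9, some grid suffix $v_i$ gives different verdicts for the two fillings. It is nonempty, since the two residuals have the same shape.

Change one filling into the other a row at a time. The two neighbors have the same blank rows, so every intermediate signal is a prefix with the same domain. Some step changes the verdict. We obtain columns $\gamma_i^0,\gamma_i^1$ that differ in one row. With the suffix $v_i$ they give a rejected signal $x_i^0$ and an accepted signal $x_i^1$.

Let $Z_i$ contain the phases of all endpoints in $s_j(x_i^0)$ and $s_j(x_i^1)$ for $-J\le j\le0$. Its size is at most $D=2(J+1)K$. Draw an arc $i\to i'$ if $i'\ne i$ and $Z_i$ meets $\overline W_{i'}$. Out-degrees are at most $D$, so every subgraph has a vertex of total degree at most $2D$. Greedy selection gives an independent set $X$ of size at least $m/(2D+1)$.

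For $\eta\in\{0,1\}^X$, let $u(\eta)$ fill $W_i$ with $\gamma_i^{\eta_i}$ for every $i\in X$. Fix $i\in X$. The signal $u(\eta)v_i$ differs from $x_i^{\eta_i}$ only as follows. In some prefix rows, a switch moves from the left end to the right end of some cells $W_{i'}$ with $i'\in X\setminus\{i\}$.

In row $j$, one retiming $\pi_j$ confined to small neighborhoods of these cells performs all the moves. By independence it can be chosen to fix $Z_i$. It then fixes the summaries $s_j$ and $s_{j+1}$ of $x_i^{\eta_i}$, so

$$\Phi(\pi_j(\text{row }j),\,s_{j+1})=\pi_j\,\Phi(\text{row }j,\,s_{j+1})=s_j.$$

Backward induction from $s_0$ shows that the two signals have equal summaries. Their common verdict is $\eta_i$.

Each bit controls one cell in one row. Sorting these blocks by time gives the stated factorization. Every block is followed in its row by an original cell, so $y_M$ is nonempty. The suffixes and summaries are computable in polynomial time by Lemmas 5 and 8. ∎

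*Proof of Theorem 3.* Plays have length at most $|\mathcal B|$, and verdicts are computable in polynomial time. Depth-first search thus decides the game in polynomial space.

Truth of quantified Boolean formulas with a matrix in conjunctive normal form is PSPACE-complete [18]. Given one with variables $\xi_1,\dots,\xi_l$, choose $n=O(l)$ so that $M\ge2l$ in Lemma 14. Encode a true $\xi_i$ by $(\eta_{2i-1},\eta_{2i})=(1,0)$ and a false one by $(0,1)$. Fix the unused bits.

The library spells $u(\eta)$. For each variable it splits into two paths, which write the two encodings and then rejoin. The split consists of two edges for an existential variable, and of two branches of one edge for a universal variable.

On the last letter of $y_M$, the disturbance chooses a clause. The controller then chooses one of its literals. A forced path spells $v_{2i-1}$ for $\xi_i$, or $v_{2i}$ for $\neg\xi_i$, and ends safely. The play wins exactly when that literal is true. This is a polynomial-time reduction.

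For the memory lower bound, take $l=\lfloor M/2\rfloor$ universal variables and the clauses $\xi_i\vee\neg\xi_i$. The controller can win. All assignments reach the same region before the clause is chosen. If two of them share a memory state there, the controller loses on one when asked about a variable where they differ. So it needs $2^l=2^{\Omega(n)}$ states.

For the upper bound, consider a word of length at least $Bn$. Its last $Bn$ letters and the suffix determine the at most $B|\varphi|$ truth values in Lemma 6(b). For that word, the verdict is a Boolean function of these values. The last $Bn$ letters and this function therefore determine the left quotient. Counting shorter words as well, $L_n$ has a deterministic automaton with $2^{O(n)}$ states. Its state is a sufficient memory, by backward induction on the library. ∎

### G. From live phases to clocks

*Proof of Theorem 1.* Lemma 10 computes $\kappa$. For finite $\kappa$, Lemma 11 gives finitely many shapes. The automaton on $Q_n$ and (3) give the size $\Theta(n^\kappa)$.

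A timed monitor with $k$ clocks yields an automaton for $L_n$ with $O(n^k)$ states. To see this, supply one event per tick and truncate the clocks above the largest guard constant. Hence $k\ge\kappa$ when $\kappa$ is finite. When $\kappa$ is infinite, such an automaton would be a polynomial-size memory, contradicting Theorem 3.

It remains to build a monitor with $\kappa$ clocks. Let $R_t$ be the residual after $t$ time units of input. Let $S_t=\Lambda(R_t)+t$ modulo one be its live phases in absolute time. The *record* at $t$ is the shape of $R_t$ together with $S_t$.

**Between events.** Suppose $\sigma$ is held from time $t$ on. By Lemma 12, the record at $t+\epsilon$ has one value $(o,S)$ for all small $\epsilon>0$. Here $S\subseteq S_t\cup\{t\}$ and $|S|\le\kappa$.

Apply Lemma 12 again, starting from $t+\epsilon$. Since $\epsilon$ is arbitrary, all later live sets lie in $S$, and the record is locally constant at every later time outside $S+\mathbb Z$. The points of $S+\mathbb Z$ thus cut $(t,\infty)$ into pieces, each a point or an open interval, on which the record is constant. On the $i$th piece, the shape and the ranks of the surviving phases depend only on $(o,\sigma,i)$.

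By Lemma 7(c), no phase is live after $t+B$. The preceding argument, restarted at any such time with $S=\varnothing$, shows that the record then stays constant. So a finite table describes the record until the next event.

**At events.** The monitor stores $(o,\sigma)$ and assigns one clock to each member of $S$. Members inherited from $S_t$ keep their clocks, and all other clocks are released. If the current phase lies in $S$, it receives a freshly reset clock. This uses at most $\kappa$ clocks.

The current phase never lies in $S_t$. Each assigned clock therefore measures the time since the latest event at its phase. By Lemma 7(c), its value at the present event is at most $B$. The finite control stores the assignment and the integer parts of these values.

At the next event, comparisons with bounded integers either identify the current piece or show that more than $B$ time units have passed. The table gives the record, and Lemma 12 gives the new pair $(o,S)$. At the end marker, the monitor accepts if the current shape contains the empty suffix. This automaton is deterministic and monitors $\varphi$. ∎
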